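\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\hb}{\hat{\mathbf{b}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
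\allowdisplaybreaks

\begin{document}
\title{Exact Real-Time Coordination of Energy Storage Units in a Voltage-Constrained Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customer-owned batteries on a distribution feeder interact through a demand-dependent price and shared voltage limits. For this game, Gupta, Kekatos, and Saad gave a real-time solver whose average cost is within a constant $K^\star$ of the optimum, provided that the data are independent and identically distributed (iid) and the batteries charge slowly. This paper replaces $K^\star$ by zero. The result holds for batteries of any capacity and speed, and almost surely for every stationary or cyclostationary data process, with no knowledge of its law and no mixing condition. The charging decisions form an exact generalized Nash equilibrium. As before, one convex quadratic program is solved per slot. The difference is that each user learns a target state of charge from its own shadow price. The analysis rests on a regret bound that holds for every data sequence, splits across users, and is optimal up to an absolute constant. Finite-horizon guarantees follow. For instance, with equally sized large units, strictly convex costs, and iid data on a fixed number of scenarios, the gap drops below any prescribed fraction of $K^\star$ within a time that is polynomial in the capacity and independent of the number of users.
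\end{abstract}

\section{Introduction}\label{sec:intro}
Batteries let electricity customers shift consumption and sell regulation services. When many of them share a feeder, each charging decision moves the price and the voltages seen by everyone else. A useful controller must respect these couplings while acting on prices and loads whose statistics are unknown and strongly dependent in time.

Storage controllers either start from a model of the data or do without one. Given a model, dynamic programming is optimal, but its state has one coordinate per battery. Simulation-based policies are a lighter alternative, analyzed for one unit and a known iid price law in~\cite{STARS}.

Among model-free methods, Lyapunov optimization~\cite{Neely} was applied to storage in~\cite{Urg} and to storage networks in~\cite{Qin}. Its gap is inversely proportional to the capacity. Faster decay in the capacity is available for energy harvesting systems under additional regularity~\cite{HuangNeely,Srivastava,Huang}, but these bounds remain positive for any given battery. Competitive ratios are derived in~\cite{Chau}. References~\cite{Qi1,Qi2} track a state-of-charge reference obtained by kernel regression on past hindsight solutions. Learned targets are also used in inventory control; see~\cite{Pineci} and its references. For a scalar leaky storage, \cite{AsgariNeely,Asgari} obtain $O(\sqrt T)$ regret and lower bounds relative to policies that are linear in past arrivals. In information theory, universal schemes are known for stationary ergodic data when actions have no lasting effect~\cite{Algoet}. When they do, there are universal schemes for finite action and observation sets~\cite{Merhav,Farias}. Applying those here would require enumerating quantized joint actions, whose number is exponential in the number of users.

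The closest work is that of Gupta, Kekatos, and Saad~\cite{GKS}. They formulate storage coordination as a voltage-constrained potential game and solve it approximately by a weighted Lyapunov method. For iid data and slowly charging units, they prove feasibility and a gap of at most $K^\star$, the constant in \eqref{eq:K} below. Their solver can indeed lose a constant fraction of $K^\star$ (Section~\ref{sec:example}).

This paper closes that gap. Sections~\ref{sec:model} and~\ref{sec:game} recall the game. The first contribution is a solver in which the fixed shift of each virtual queue is replaced by a learned target (Section~\ref{sec:solver}). The second and main contribution is Theorem~\ref{th:exact} of Section~\ref{sec:analysis}: the solver has zero gap and is an exact equilibrium for all cyclostationary data. To the best of my knowledge, no earlier solver with polynomial work per slot has this property for a storage network. The third contribution is a finite-horizon analysis, which includes a matching lower bound on the regret. Section~\ref{sec:dist} gives a distributed implementation, Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusions} concludes.

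As for notation, boldface symbols are vectors or matrices, $\|\cdot\|$ is the Euclidean or Hilbert norm, and $[v]$ is the projection of $v\in\mathbb{R}$ onto $[-1,1]$. The $\be_i$ are orthonormal vectors. Sums over $t$ run from $0$ to $T-1$ unless stated otherwise. Table~\ref{tbl} lists the main symbols.

\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Nomenclature}\label{tbl}
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$\omega^t$, $\cB^t$ & data and admissible charges in slot $t$\\
$S_n$, $B_n$ & capacity and largest rate of unit $n$\\
$G_n$, $m_n$ & width and midpoint of its marginal-cost range\\
$f^t$, $\bar f^t$ & potential and centered potential\\
$x_n^t$, $y_n^t$, $u_n^t$ & normalized state of charge, target, and shadow price\\
$\theta_{n,t}=1-\kappa_{n,t}$ & fraction of the battery held in reserve\\
$\bz_n^t$, $\bh_n$, $\beta_n^t$ & features, predictor, and predicted charge\\ \hline
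\end{tabular}
\end{table}

\section{System Model and Problem Formulation}\label{sec:model}
The model is that of~\cite{GKS}. There are $N$ users with one storage unit each. At the start of slot $t=0,1,\ldots$, the data
\[
\omega^t:=(r^t,c_0^t,c_p^t,c_r^t,\bl^t,\mathbf{q}^t)
\]
are revealed. They consist of a regulation signal $r^t\in\{\pm1\}$, three nonnegative prices, and the active and reactive loads. Side information such as forecasts may be appended to $\omega^t$. The data lie in a known bounded Borel subset $\Omega$ of a Euclidean space, and $\underline c_p:=\inf_\Omega c_p$.

The states of charge (SoC) start from a given $\bs^0\in\cS$ and must satisfy
\begin{equation}\label{eq:soc}
\bs^{t+1}=\bs^t+\bb^t\in\cS:=[\underline{\bs},\overline{\bs}].
\end{equation}
The charge $\bb^t$ must lie in the set $\cB^t=\cB(\omega^t)$ of vectors $\bb$ with
\begin{subequations}\label{eq:B}
\begin{align}
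&\underline{\bb}\le\bb\le\overline{\bb}\label{eq:rate}\\
&r^t\bb\ge\mathbf{0}\label{eq:sign}\\
&\underline v\mathbf{1}\le-\mathbf{R}(\bl^t+\bb)-\mathbf{X}\mathbf{q}^t\le\overline v\mathbf{1}.\label{eq:volt}
\end{align}
\end{subequations}
Here $\underline\bb<\mathbf 0<\overline\bb$, and \eqref{eq:volt} expresses the voltage limits in the linearized feeder model. The matrix $\mathbf{R}$ has nonnegative entries. A sequence obeying \eqref{eq:soc}--\eqref{eq:B} is a \emph{feasible schedule}. With $p_n:=\ell_n^t+b_n$, user $n$ pays
\begin{equation}\label{eq:cost}
f_n^t(\bb)=\Big(c_0^t+c_p^t\sum_{i=1}^Np_i\Big)p_n-r^tc_r^tb_n .
\end{equation}

Put $S_n:=\overline s_n-\underline s_n>0$ and $B_n:=\max\{\overline b_n,-\underline b_n\}$. Fix $\underline g_n<\overline g_n$ such that\footnote{These are the bounds required by the proof of~\cite[Th.~1]{GKS}. The statement of that theorem has an additional factor $1/N$ on $c_p$.}
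\begin{equation}\label{eq:g}
\underline g_n\le c_0+c_p(\mathbf{1}^\top\bl+\ell_n)\pm c_r\le\overline g_n\quad\text{on }\Omega,
\end{equation}
and let $G_n:=\overline g_n-\underline g_n$ and $m_n:=(\overline g_n+\underline g_n)/2$. Two assumptions are made in~\cite{GKS}:

\textit{(a1)} Units are slow, in that $S_n>\overline b_n-\underline b_n$ for all $n$.

\textit{(a2)} Idling is admissible, in that $\mathbf{0}\in\cB(\omega)$ for all $\omega\in\Omega$.

Only (a2) is a standing assumption here.

\section{The Game and Its Potential}\label{sec:game}
As observed in~\cite{GKS}, the function
\[
f^t(\bb):=c_0^t\mathbf{1}^\top\bp+\frac{c_p^t}{2}\big(\|\bp\|^2+(\mathbf{1}^\top\bp)^2\big)-r^tc_r^t\mathbf{1}^\top\bb
\]
satisfies $\partial f^t/\partial b_n=\partial f_n^t/\partial b_n$. A change in $b_n$ alone therefore changes $f^t$ and $f_n^t$ by the same amount.

For random data, let $\cF^t$ be generated by the data up to slot $t$, and write $\E_t$ and $\Var_t$ for the conditional mean and variance given $\cF^t$. A \emph{causal policy} is a feasible schedule adapted to $\{\cF^t\}$. It may be designed with full knowledge of the law. Randomized policies are covered by conditioning on their seed. Define
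\[
F(\{\bb^t\}):=\liminf_{T\to\infty}\frac1T\sum_t\E f^t(\bb^t),
\]
define $F_n$ likewise from $f_n^t$, and let $\tilde\phi$ be the infimum of $F$ over causal policies. A causal policy is a \emph{generalized Nash equilibrium} (GNE) if no user $n$ can lower $F_n$ by passing to a causal policy that differs only in coordinate $n$.

Under (a1), (a2), and iid data, the solver of~\cite[Ths.~2--4, Cor.~1]{GKS} is feasible and has cost at most $\tilde\phi+K^\star$, where
\begin{equation}\label{eq:K}
K^\star=\sum_{n=1}^N\frac{G_nB_n^2}{2(S_n-\overline b_n+\underline b_n)} .
\end{equation}
Its time-averaged mean-square distance from an optimal policy is at most $2K^\star/\underline c_p$.

It is convenient to work with the centered potential $\bar f^t(\bb):=f^t(\bb)-\sum_nm_nb_n$. Along a feasible schedule, the cumulative sums of $f^t$ and $\bar f^t$ differ by at most $\sum_n|m_n|S_n$, so long-run averages are unchanged. The next lemma isolates the argument behind~\cite[Th.~1]{GKS}.

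\begin{lemma}\label{le:shrink}
Let $\bb\in\cB^t$, and let each $b_n'$ lie between $0$ and $b_n$. Then $\bb'\in\cB^t$ and
\[
\bar f^t(\bb')\le\bar f^t(\bb)+\sum_n\frac{G_n}{2}|b_n-b_n'| .
\]
\end{lemma}

\begin{IEEEproof}
Suppose $r^t=+1$. Then $\mathbf 0\le\mathbf R\bb'\le\mathbf R\bb$, so \eqref{eq:volt} holds at $\bb'$ because it holds at $\mathbf 0$ and $\bb$. On the nonnegative orthant, \eqref{eq:g} gives $\partial\bar f^t/\partial b_n\ge-G_n/2$. Integrate from $\bb'$ to $\bb$. For $r^t=-1$, use $\partial\bar f^t/\partial b_n\le G_n/2$ on the nonpositive orthant.
\end{IEEEproof}

\section{A Real-Time Solver with Learned Targets}\label{sec:solver}
Let $x_n^t:=(2s_n^t-\overline s_n-\underline s_n)/S_n\in[-1,1]$ be the normalized SoC under the solver. Each user selects two sequences:
\begin{itemize}
\item reserve fractions $1\ge\theta_{n,0}\ge\theta_{n,1}\ge\cdots>0$, with $\kappa_{n,t}:=1-\theta_{n,t}$;
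\item features $\bz_n^t$ in a real Hilbert space, computed from the data up to slot $t$, with $\|\bz_n^t\|\le1$.
\end{itemize}
The user also stores a vector $\bet_n^t$, with $\bet_n^0=\bet_n^1=\mathbf 0$. Slot $t$ has three steps.

\emph{1) Targets.} User $n$ computes
\begin{equation}\label{eq:target}
\tilde y_n^t:=\frac{\theta_{n,t}}{6}\langle\bet_n^t,\bz_n^t\rangle,\qquad y_n^t:=[\tilde y_n^t].
\end{equation}

\emph{2) Dispatch.} Let $\Psi_\theta(v):=\min_e\{(v-e)^2/(2\theta)+|e|\}$ be the Huber function, whose derivative is $[v/\theta]$. The charge $\hb^t$ is the least-norm solution of
\begin{equation}\label{eq:qp}
\min_{\bb\in\cB^t,\ \bs^t+\bb\in\cS}\ \bar f^t(\bb)+\sum_n\frac{G_nS_n}{4}\Psi_{\theta_{n,t}}\Big(x_n^t+\frac{2b_n}{S_n}-\kappa_{n,t}y_n^t\Big).
\end{equation}
This is a convex quadratic program with $O(N)$ variables.

\emph{3) Learning.} User $n$ reads its normalized shadow price
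\begin{equation}\label{eq:u}
u_n^t:=\big[(x_n^{t+1}-\kappa_{n,t}y_n^t)/\theta_{n,t}\big].
\end{equation}
For $t\ge1$, it sets $\bet_n^{t+1}:=\bet_n^t+d_n^{t-1}\bz_n^{t-1}$, where
\begin{equation}\label{eq:d}
d_n^{t-1}:=\begin{cases}\kappa_{n,t-1}(u_n^{t-1}-u_n^t)&\text{if }(u_n^{t-1}-u_n^t)(\tilde y_n^{t-1}-y_n^{t-1})\le0\\0&\text{otherwise.}\end{cases}
\end{equation}

For $\theta_{n,t}=1$ the target drops out, and \eqref{eq:qp} is an implicit form of the step in~\cite{GKS}, with weights $G_n/S_n$. For smaller $\theta_{n,t}$, only the reserve acts as a virtual queue. A fall in $u_n$ means that stored energy has become more valuable. The update then raises the target in the situations that preceded the fall.

The update is dual averaging~\cite{Nesterov} with a one-slot delay. The treatment of clipping follows the constraint reductions of~\cite{CO,Cutkosky}.

One choice of features needs no knowledge of the law. As in universal prediction~\cite{Algoet,GLM}, it describes the recent past at all resolutions. For $j\ge1$, let the \emph{context} $\iota_j^t$ consist of $t\bmod j!$ and the half-open dyadic cubes of side $2^{-j}$ that contain $\omega^{t-j+1},\ldots,\omega^t$. Since $\Omega$ is bounded, each level $j$ has finitely many contexts. The \emph{universal features} are
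\begin{equation}\label{eq:universal}
\bz_n^t:=\sum_{j\ge1:\ 2^j\le t}2^{-j/2}\,\be_{(j,\iota_j^t)} .
\end{equation}

\section{Analysis of the Solver}\label{sec:analysis}
The analysis first treats an arbitrary data sequence, and probability enters afterwards. Proofs not given here are in the appendix.

\begin{theorem}\label{th:charac}
For any targets $y_n^t\in[-1,1]$, problem \eqref{eq:qp} has a solution, and $\{\hb^t\}$ is a feasible schedule. Moreover,
\begin{equation}\label{eq:price}
\bar f^t(\hb^t)-\bar f^t(\ba)\le\sum_n\frac{G_n}{2}u_n^t(a_n-\hat b_n^t)\quad\text{for all }\ba\in\cB^t .
\end{equation}
\end{theorem}

Inequality \eqref{eq:price} covers charges that the solver's current SoC would not permit. The solver can thus be compared with any sequence $\ba^t\in\cB^t$ through the regret
\[
\Reg_T(\ba):=\sum_t\big(\bar f^t(\hb^t)-\bar f^t(\ba^t)\big).
\]
Call $\bh_n$ a \emph{predictor} for user $n$ if $\chi_n^t:=\langle\bh_n,\bz_n^t\rangle\in[-1,1]$ for $0\le t<T$. The number $\chi_n^t$ is read as a normalized SoC at the end of slot $t$. With $\chi_n^{-1}:=x_n^0$, the \emph{predicted charge} is
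\[
\beta_n^t:=\frac{S_n}{2}(\chi_n^t-\chi_n^{t-1}).
\]

\begin{lemma}\label{le:key}
If user $n$ follows \eqref{eq:target} and \eqref{eq:d}, then every predictor satisfies
\[
\sum_tu_n^t(\kappa_{n,t}\beta_n^t-\hat b_n^t)\le\frac{S_n}{2}\Big(\frac{3\|\bh_n\|^2}{\theta_{n,T-1}}+5\Big)-\frac{S_n}{8}\sum_{t=0}^{T-2}\theta_{n,t}(u_n^{t+1}-u_n^t)^2 .
\]
\end{lemma}

The learner pays for the squared movement of the shadow price, while the reserve earns twice that amount. Cancellations of this type also underlie fast learning in repeated games~\cite{RS}.

\begin{theorem}\label{th:regret}
Let the users in a set $\mathcal C$ follow \eqref{eq:target} and \eqref{eq:d}, while the others choose arbitrary targets. Consider any data sequence, any $\ba^t\in\cB^t$ with $a_n^t=\hat b_n^t$ for $n\notin\mathcal C$, and any predictors. Then
\begin{equation}\label{eq:regret}
\Reg_T(\ba)\le\sum_{n\in\mathcal C}G_n\bigg(\frac{S_n}{4}\Big(\frac{3\|\bh_n\|^2}{\theta_{n,T-1}}+5\Big)+\frac12\sum_t|a_n^t-\kappa_{n,t}\beta_n^t|\bigg).
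\end{equation}
\end{theorem}

\begin{IEEEproof}
In \eqref{eq:price}, split $a_n^t-\hat b_n^t=(a_n^t-\kappa_{n,t}\beta_n^t)+(\kappa_{n,t}\beta_n^t-\hat b_n^t)$. Use $|u_n^t|\le1$ on the first part and Lemma~\ref{le:key} on the second.
\end{IEEEproof}

For $\mathcal C=\{n\}$, the left side of \eqref{eq:regret} is the gain of user $n$ from a unilateral deviation, up to the centering term. The right side involves neither $N$ nor the parameters of other units. From now on all users follow the solver.

\begin{corollary}\label{co:tuned}
Let $\ba^t\in\cB^t$.
\begin{enumerate}[(a)]
\item Take $\theta_{n,t}=\min\{1,D\sqrt{S_n/(B_n(t+1))}\}$. If $\|\bh_n\|\le D$ and $1\le D^2\le B_nT/S_n$ for all $n$, then
\[
\Reg_T(\ba)\le\sum_nG_n\Big(3D\sqrt{S_nB_nT}+\frac12\sum_t|a_n^t-\beta_n^t|\Big).
\]
\item Take constant $\theta_{n,t}=\theta_n$. Let $\ba^t$ be adapted, let the $\bh_n$ be deterministic, and put $\xi_n^t:=a_n^t-(1-\theta_n)\beta_n^t$. Then
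\begin{equation}\label{eq:stoch}
\E\Reg_T(\ba)\le\sum_nG_n\bigg(\frac{S_n}{4}\Big(\frac{3\|\bh_n\|^2}{\theta_n}+6\Big)+\sum_t\E\Big(\frac{|\E_{t-1}\xi_n^t|}{2}+\frac{\Var_{t-1}\xi_n^t}{\theta_nS_n}\Big)\bigg).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Drop the index $n$. For (a), note that
\begin{equation}\label{eq:split}
|a^t-\kappa_t\beta^t|\le|a^t-\beta^t|+\theta_tB .
\end{equation}
The terms $3SD^2/(4\theta_{T-1})$, $5S/4$, and $\frac B2\sum_t\theta_t$ are at most $\frac34$, $\frac54$, and $1$ times $D\sqrt{SBT}$, respectively.

For (b), let $\zeta^t:=\xi^t-\E_{t-1}\xi^t$ and $u^{-1}:=0$. Since $u^{t-1}$ is $\cF^{t-1}$-measurable,
\[
\E(u^t\zeta^t)=\E\big((u^t-u^{t-1})\zeta^t\big)\le\frac{\theta S}{8}\E(u^t-u^{t-1})^2+\frac{2}{\theta S}\E(\zeta^t)^2 .
\]
Repeat the proof of Theorem~\ref{th:regret}. The negative sum in Lemma~\ref{le:key} absorbs the first term for $t\ge1$. For $t=0$ that term is at most $S/8$.
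\end{IEEEproof}

Call the data \emph{cyclostationary} if their law is invariant under a time shift by some $P\ge1$. This includes all stationary processes, ergodic or not. The main result follows.

\begin{theorem}\label{th:exact}
Use the features \eqref{eq:universal} with $\theta_{n,t}\to0$ and $t\theta_{n,t}\to\infty$. Let the data be cyclostationary, with unknown law and period. Then every causal policy $\{\bb^t\}$ satisfies
\begin{equation}\label{eq:exact}
\limsup_{T\to\infty}\frac1T\sum_t\Big(f^t(\hb^t)-f^t(\bb^t)+\frac{c_p^t}{2}\|\hb^t-\bb^t\|^2\Big)\le0\quad\text{almost surely.}
\end{equation}
Furthermore:
\begin{enumerate}[(a)]
\item $\frac1T\sum_t\E f^t(\hb^t)\to\tilde\phi$;
\item $\{\hb^t\}$ is a GNE;
\item if $\underline c_p>0$, then $\frac1T\sum_t\E\|\hb^t-\tilde\bb^t\|^2\to0$ for every causal policy $\{\tilde\bb^t\}$ whose expected average cost tends to $\tilde\phi$.
\end{enumerate}
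\end{theorem}

Parts (a) and (c) are Theorems~3 and~4 of~\cite{GKS} with $K^\star$ replaced by zero, without (a1) and without independence. The next result shows that Corollary~\ref{co:tuned}(a) is optimal over the model class, jointly in all of its parameters.

\begin{theorem}\label{th:lower}
Let $d,k,L$ be positive integers, $T=3Ldk$, and $D^2=d+1$. There are features and an instance with $N$ identical units of capacity $S=LB$ for which the following holds. For every feasible online solver, possibly randomized, there is a data sequence and a feasible schedule $a_n^t=\beta_n^t$, generated by predictors of norm $D$, such that
\[
\E\Reg_T(\ba)\ge\tfrac{1}{14}NGD\sqrt{SBT}.
\]
\end{theorem}

For $k=1$ this bound is linear in $T$. Repeating the bad sequence periodically yields deterministic cyclostationary data, for which $\ba$ is causal. Hence no solver can attain Theorem~\ref{th:exact} at a rate that is uniform over all laws. Rates are available for structured data.

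\begin{theorem}\label{th:rates}
In each case below there are features and reserve fractions, depending only on the stated parameters and not on the law, for which the bound holds.
\begin{enumerate}[(a)]
\item Let the data be independent, with laws that repeat with period $P$. Let $B_n\le S_n$, and let $P$ divide $T$. Every feasible schedule, even one that knows the future, satisfies
\[
\frac{\E\Reg_T(\bb)}{T}\le\sum_nG_nB_n\sqrt{\frac{B_n}{S_n}}\Big(\frac32+\frac{4PS_n^2}{TB_n^2}\Big).
\]
\item Let the data be a time-homogeneous Markov chain on $M\ge2$ values. Let $H$ divide $T$, and let $2M^H\le B_nT/S_n$ for all $n$. Every causal policy satisfies
\[
\frac{\E\Reg_T(\bb)}{T}\le\sum_nG_n\Big(\frac{S_n}{2H}+3\sqrt{\frac{2M^HS_nB_n}{T}}\Big).
\]
\item For each $\epsilon>0$ there is a constant $C_\epsilon$, depending on $\epsilon$ alone, with the following property. Let the data be iid on $M$ values, let $\underline c_p>0$, and let all users share the parameters $(G,S,B)$, with $S\ge C_\epsilon(B+G/\underline c_p)$. Every causal policy satisfies
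\[
\frac{\E\Reg_T(\bb)}{T}\le\epsilon K^\star\quad\text{for all }T\ge(S/B)^{C_\epsilon M}.
\]
\end{enumerate}
\end{theorem}

In (a), the period affects only the transient. In (b), no mixing time appears. Part (c) concerns the iid setting of~\cite{GKS}. Its horizon does not grow with $N$, and it requires neither curvature of the dual function nor a unique multiplier.

\begin{remark}
Features can be stacked. Under (a1), simulate the solver of~\cite{GKS}, append its normalized end-of-slot SoC to \eqref{eq:universal}, and divide by $\sqrt2$. Corollary~\ref{co:tuned}(a) with $D=\sqrt2$ then bounds the regret against that solver by $O(\sqrt T)$ on every data sequence. Theorem~\ref{th:exact} still holds, since its predictors need only be rescaled.
\end{remark}

\begin{remark}
In the linearized model, a line or transformer rating confines the sum of the downstream $b_n$ to an interval. If idling respects the rating, Lemma~\ref{le:shrink} holds with the same proof, and so do the results above. This supplies the guarantee left open in~\cite[Remark~3]{GKS}.
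\end{remark}

The case without the sign rule, left open in~\cite[Remark~4]{GKS}, is covered when (a2) holds with a margin.

\begin{proposition}\label{pr:nosign}
Drop \eqref{eq:sign}, and suppose every $\cB(\omega)$ contains the $\ell_1$-ball of a known radius $\rho>0$ around $\mathbf 0$. Then a modified solver, which also solves one convex quadratic program per slot, is feasible and satisfies the conclusions of Theorem~\ref{th:exact}.
\end{proposition}

\section{Distributed Implementation}\label{sec:dist}
The penalty in \eqref{eq:qp} is separable. For $c_p>0$, the dual decomposition of~\cite[Sec.~VI]{GKS} therefore applies, and only the user's step changes. Drop the indices $n$ and $t$. Let $\tilde\lambda$ be the multiplier sent by the aggregator, and put
\[
c:=c_0-rc_r-m+\tilde\lambda+c_p\ell,\qquad w:=\frac{G}{\theta S},\qquad b^\circ:=\frac S2(\kappa y-x).
\]
The derivative of the user's subproblem is $c_pb+c$ plus the median of $-G/2$, $w(b-b^\circ)$, and $G/2$. Its zero is
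\[
\operatorname{median}\Big\{\frac{-c-G/2}{c_p},\ \frac{wb^\circ-c}{c_p+w},\ \frac{-c+G/2}{c_p}\Big\}.
\]
The user projects this number onto the interval allowed by \eqref{eq:soc}, \eqref{eq:rate}, and \eqref{eq:sign}.

Learning is local. With the features \eqref{eq:universal}, the aggregator broadcasts one context label per active level, and each user reads and updates $O(\log t)$ table entries per slot. There are two costs relative to~\cite{GKS}. The aggregator needs the quantized data to form the labels, and the tables grow by up to $\log_2t$ entries per slot.

\section{A Worked Example}\label{sec:example}
This example shows that the gap of~\cite{GKS} cannot be removed by a sharper analysis of the same solver. Take one unit with slack voltage limits, $\overline b=-\underline b=1$, $\cS=[0,4k]$, and $s^0=2k$, for an integer $k\ge1$. Let $c_p=0$, let $c_0$ be constant, and let $r^t$ be iid fair signs. The regulation price is known to lie in $[0,2]$ and in fact equals $1$. Then $G=4$ and $K^\star=1/(2k-1)$.

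With the parameters of~\cite[Cor.~1]{GKS}, that solver minimizes $\big(\frac{2(s^t-2k)}{2k-1}-r^t\big)b$. It follows $r^t$ at full rate unless this would take $s^t-2k$ outside $\{-k,\ldots,k\}$. The resulting walk has a uniform stationary law, so the unit idles in a fraction $1/(2k+1)$ of the slots. A unit that uses its whole capacity idles in a fraction $1/(4k+1)$. Each idle slot forfeits one unit of revenue. The gap is thus at least
\[
\frac1{2k+1}-\frac1{4k+1}=\Big(\frac12-o(1)\Big)K^\star\quad\text{as }k\to\infty .
\]
By Theorem~\ref{th:exact}, the gap of the present solver is zero for every $k$.

\section{Conclusions}\label{sec:conclusions}
Letting each user learn the shift of its virtual queue turns an approximate real-time solver into an exact one. The guarantee holds at every capacity and for all cyclostationary data, and the underlying regret bound is optimal up to a constant. Convergence can be slow. Some slowness is unavoidable by Theorem~\ref{th:lower}, but the rates of Theorem~\ref{th:rates} are not claimed to be optimal, and the exponent in its part (c) is large. Sharper rates, numerical tests on feeder data, and exact power flow models remain open.

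\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{th:charac}]
By induction $\bs^t\in\cS$. The feasible set of \eqref{eq:qp} is then compact and contains $\mathbf 0$, which gives the first claim.

Take any $\bb\in\cB^t$, and let $\bs^t+\bb'$ be the projection of $\bs^t+\bb$ onto $\cS$. Each $b_n'$ lies between $0$ and $b_n$. Suppose $b_n'\ne b_n$. Between these two values, the argument of $\Psi$ has the sign of $b_n$ and magnitude at least $1-\kappa_{n,t}=\theta_{n,t}$. Passing from $b_n$ to $b_n'$ therefore lowers the penalty by exactly $\frac{G_n}2|b_n-b_n'|$. By Lemma~\ref{le:shrink}, $\bb'$ is feasible for \eqref{eq:qp} and is no worse than $\bb$.

Hence $\hb^t$ minimizes the objective over all of $\cB^t$. The penalty is differentiable, with partial derivatives $G_nu_n^t/2$ at $\hb^t$. The first-order condition for this convex problem is \eqref{eq:price}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:key}]
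Drop the index $n$. Put $\kappa_{-1}:=\kappa_0$ and
\[
e^t:=\kappa_t\chi^t-x^{t+1},\qquad v^t:=x^{t+1}-\kappa_ty^t,\qquad\delta^t:=u^t-u^{t+1}.
\]
Then
\[
\frac2S(\kappa_t\beta^t-\hat b^t)=e^t-e^{t-1}-(\kappa_t-\kappa_{t-1})\chi^{t-1}.
\]
We have $|e^{-1}|\le1$, $|e^{T-1}|\le2$, and $\sum_t|\kappa_t-\kappa_{t-1}|\le1$. Also $e^t=\kappa_t(\chi^t-y^t)-v^t$ for $t\ge0$. Write $\sum'$ for the sum over $0\le t\le T-2$. Summation by parts gives
\begin{equation}\label{eq:parts}
\frac2S\sum_tu^t(\kappa_t\beta^t-\hat b^t)\le4-{\sum}'\delta^tv^t+{\sum}'\kappa_t\delta^t(\chi^t-y^t).
\end{equation}
This settles $T=1$, so let $T\ge2$.

\textbf{The reserve.} Since $u^t$ is the projection of $v^t/\theta_t$ onto $[-1,1]$, we have $(v^t-\theta_tu^t)\delta^t\ge0$. Therefore
\[
-\delta^tv^t\le\frac{\theta_t}2\big((u^{t+1})^2-(u^t)^2-(\delta^t)^2\big).
\]
Put $q_t:=1-(u^t)^2\in[0,1]$. Because $\theta_t$ is nonincreasing, $\sum'\theta_t(q_t-q_{t+1})\le\theta_0q_0\le1$. Hence
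\begin{equation}\label{eq:reserve}
-{\sum}'\delta^tv^t\le\frac12-\frac12{\sum}'\theta_t(\delta^t)^2 .
\end{equation}

\textbf{The learner.} First,
\[
\kappa_t\delta^t(\chi^t-y^t)\le d^t(\chi^t-\tilde y^t).
\]
In the first case of \eqref{eq:d} this is immediate. In the second case $y^t=\operatorname{sign}\delta^t$, so the left side is nonpositive and the right side is zero.

Let $\Phi_t:=\frac{\theta_t}{12}\|\bet^{t+2}\|^2$, with $\Phi_{-1}:=0$, $d^{-1}:=0$, and $\theta_{-1}:=\theta_0$. The update rule and $\|\bz^t\|\le1$ give
\begin{align*}
\Phi_t-\Phi_{t-1}&\le\frac{\theta_t}6d^t\langle\bet^{t+1},\bz^t\rangle+\frac{\theta_t}{12}(d^t)^2\\
&\le d^t\tilde y^t+\frac{\theta_t}6|d^td^{t-1}|+\frac{\theta_t}{12}(d^t)^2\\
&\le d^t\tilde y^t+\frac{\theta_t}6(d^t)^2+\frac{\theta_{t-1}}{12}(d^{t-1})^2 .
\end{align*}
Since $|d^t|\le|\delta^t|$, summing yields $\Phi_{T-2}\le\sum'd^t\tilde y^t+\frac14\sum'\theta_t(\delta^t)^2$. On the other hand,
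\[
{\sum}'d^t\chi^t=\langle\bh,\bet^T\rangle\le\frac{3\|\bh\|^2}{\theta_{T-2}}+\Phi_{T-2}.
\]
It follows that
\begin{equation}\label{eq:learner}
{\sum}'\kappa_t\delta^t(\chi^t-y^t)\le\frac{3\|\bh\|^2}{\theta_{T-1}}+\frac14{\sum}'\theta_t(\delta^t)^2 .
\end{equation}
Insert \eqref{eq:reserve} and \eqref{eq:learner} into \eqref{eq:parts}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exact}]
Extend the data to a two-sided cyclostationary process on its canonical space. Let $\cF^t$ include the infinite past. The argument below applies to policies adapted to this larger filtration, and hence to the original ones. All per-slot costs are uniformly bounded. Fix a multiple $H$ of the period. Let $\sigma$ be the shift by $H$ slots, which preserves the law.

\textbf{Step 1: A near-optimal plan for one frame.} A \emph{plan} is a tuple $\Pi=(\Pi^0,\ldots,\Pi^H)$ of $\cS$-valued random vectors such that $\Pi^i$ is $\cF^{i-1}$-measurable and $\Pi^{i+1}-\Pi^i\in\cB^i$ almost surely. Constant tuples are plans by (a2). Define
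\[
J(\Pi):=\E_{-1}\sum_{i=0}^{H-1}\bar f^i(\Pi^{i+1}-\Pi^i),\qquad Y:=\essinf_\Pi J(\Pi).
\]
An essential infimum is the infimum of a countable subfamily. Select the first plan in that subfamily with $J\le Y+1$. The selection is $\cF^{-1}$-measurable, so it defines a plan $\Pi$ with $J(\Pi)\le Y+1$ almost surely. Set
\[
\ba^{kH+i}:=(\Pi^{i+1}-\Pi^i)\circ\sigma^k\in\cB^{kH+i},\qquad0\le i<H .
\]

Let $\{\bb^t\}$ be a causal policy. Its SoCs at times $kH,\ldots,kH+H$, composed with $\sigma^{-k}$, form a plan. Its cost in frame $k$ thus has conditional mean at least $Y\circ\sigma^k$ given $\cF^{kH-1}$. The cost of $\ba$ in that frame has conditional mean at most $Y\circ\sigma^k+1$. The strong law for bounded martingale differences gives
\begin{equation}\label{eq:step1}
\limsup_T\frac1T\sum_t\big(\bar f^t(\ba^t)-\bar f^t(\bb^t)\big)\le\frac1H\quad\text{a.s.}
\end{equation}

\textbf{Step 2: The solver learns the plan.} Fix $j\ge H$. Let $\cG_j^i$ be generated by the level-$j$ cubes of $\omega^{i-j+1},\ldots,\omega^i$, and put $\Pi_j^{i+1}:=\E(\Pi^{i+1}\mid\cG_j^i)\in\cS$. These $\sigma$-fields increase to $\cF^i$ as $j\to\infty$. By martingale convergence, $\Pi_j^{i+1}\to\Pi^{i+1}$ in $L^1$.

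Since $H$ divides $j!$, the context $\iota_j^t$ at $t=kH+i$ determines $i$ and $\Pi_j^{i+1}\circ\sigma^k$. Let $\psi_n(\iota_j^t)\in[-1,1]$ be the normalized $n$-th coordinate of this vector, with $\psi_n=0$ on contexts of probability zero. The predictor
\[
\bh_n:=2^{j/2}\sum_\iota\psi_n(\iota)\,\be_{(j,\iota)}
\]
has finite norm, and $\chi_n^t=\psi_n(\iota_j^t)$ for $t\ge2^j$.

Let $\varepsilon_n^t$ be the $n$-th coordinate of $(\Pi^{i+1}-\Pi_j^{i+1})\circ\sigma^k$, and let $t>2^j$. For $i\ge1$ we have $a_n^t-\beta_n^t=\varepsilon_n^t-\varepsilon_n^{t-1}$. For $i=0$ we have $|a_n^t-\beta_n^t|\le|\varepsilon_n^t|+S_n$.

By Birkhoff's theorem for $\sigma$, the average $\frac1T\sum_t\sum_nG_n|\varepsilon_n^t|$ converges almost surely to a variable $E_j\ge0$. Its mean tends to zero as $j\to\infty$, so $\inf_jE_j=0$ almost surely. Theorem~\ref{th:regret}, inequality \eqref{eq:split}, and the conditions on $\theta_{n,t}$ now give
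\begin{equation}\label{eq:step2}
\limsup_T\frac{\Reg_T(\ba)}T\le\inf_jE_j+\sum_n\frac{G_nS_n}{2H}=\sum_n\frac{G_nS_n}{2H}\quad\text{a.s.}
\end{equation}

\textbf{Step 3: Conclusions.} Add \eqref{eq:step1} and \eqref{eq:step2}, and let $H\to\infty$. Every causal policy then satisfies
\begin{equation}\label{eq:dom}
\limsup_T\frac1T\sum_t\big(f^t(\hb^t)-f^t(\bb^t)\big)\le0\quad\text{a.s.}
\end{equation}
For $\alpha\in(0,1)$, the mixture $\bb_\alpha^t:=(1-\alpha)\hb^t+\alpha\bb^t$ is a causal policy. Since $\nabla^2f^t\succeq c_p^t\mathbf I$,
\[
f^t(\hb^t)-f^t(\bb_\alpha^t)\ge\alpha\Big(f^t(\hb^t)-f^t(\bb^t)+(1-\alpha)\frac{c_p^t}2\|\hb^t-\bb^t\|^2\Big).
\]
Apply \eqref{eq:dom} to $\bb_\alpha$, divide by $\alpha$, and let $\alpha\to0$ along a sequence. This proves \eqref{eq:exact}.

By Step 1, $\tilde\phi\ge\E Y/H$. By \eqref{eq:step2} and Fatou's lemma,
\[
\limsup_T\frac1T\sum_t\E f^t(\hb^t)\le\frac1H\Big(\E Y+1+\frac12\sum_nG_nS_n\Big)\le\tilde\phi+O(1/H).
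\]
The solver is itself a causal policy, so (a) follows. For (b), apply \eqref{eq:dom} and Fatou's lemma to a unilateral deviation, for which the differences of $f^t$ and $f_n^t$ agree. For (c), apply Fatou's lemma to \eqref{eq:exact} and use (a).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
Random signs held fixed over blocks are a standard tool for problems with memory; see~\cite{Asgari} for a storage version. Take zero loads, slack voltage limits, $c_p=c_r=0$, and rates $\pm B$. Each unit has range $[0,S]$ and starts empty. Let $c_0^t=G+\frac G2\gamma^t$ with $\gamma^t\in\{-1,0,1\}$. Then $\bar f^t(\bb)=\frac G2\gamma^t\mathbf 1^\top\bb$. It suffices to consider one unit and to measure costs in multiples of $G/2$.

There are $dk$ rounds, each with three phases of $L$ slots. A round has an independent fair sign $\varepsilon$. In its three phases, $(r,\gamma)$ equals $(1,0)$, $(-\varepsilon,\varepsilon)$, and $(-1,1)$. Let $s_1,s_2,s_3$ be the SoCs at the ends of the phases. The round costs
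\[
\varepsilon(s_2-s_1)+s_3-s_2\ge-\varepsilon s_1-(1-\varepsilon)S .
\]
For an online solver, $s_1$ is independent of $\varepsilon$. Its expected total cost is thus at least $-Sdk$.

Consider two schedules for a round, both starting empty. Schedule $+$ charges fully in the first phase, and schedule $-$ idles in it. Afterwards both follow $r^t$ at full rate until they reach an SoC limit. Both end empty and attain equality above, with $s_1=S$ and $s_1=0$, respectively.

Split the rounds in advance into $d$ classes of $k$ rounds. In class $i$, use the schedule whose label $\tau_i\in\{\pm1\}$ is the sign of the sum of its $\varepsilon$'s, breaking ties arbitrarily. A sum of $k$ fair signs has mean magnitude at least $\sqrt{k/2}$~\cite{Szarek}. The expected cost of this schedule is therefore at most $-Sdk-\frac S2d\sqrt{k/2}$. Restoring the factor $NG/2$, the expected regret is at least
\[
\frac{NGSd}4\sqrt{\frac k2}\ge\frac{NGD\sqrt{SBT}}{4\sqrt{12}},
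\]
because $\sqrt{SBT}=S\sqrt{3dk}$ and $D\le\sqrt{2d}$. Some sign sequence attains at least this average, and $4\sqrt{12}<14$.

It remains to give the features. Let $X_\pm^t$ be the normalized end-of-slot SoCs of the two schedules. They depend only on data up to slot $t$. In a round of class $i\in\{1,\ldots,d\}$, set
\[
\bz^t:=\tfrac12(X_+^t+X_-^t)\be_0+\tfrac12(X_+^t-X_-^t)\be_i .
\]
Then $\|\bz^t\|\le1$. The predictor $\bh=\be_0+\sum_i\tau_i\be_i$ has norm $D$ and generates the chosen schedule.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rates}(a)]
Use $\bz_n^t=\be_{t\bmod P}$ and $\theta_n=\sqrt{B_n/S_n}$. Write $T=kP$, and let $\bs^t$ be the SoC of the given schedule. Define
\[
\bpi_i(\omega):=\frac1k\sum_{j<k}\E(\bb^{jP+i}\mid\omega^{jP+i}=\omega)\quad(0\le i<P),\qquad
\bar\bs_i:=\frac1k\sum_{j<k}\E\bs^{jP+i}\quad(0\le i\le P).
\]
For $i=t\bmod P$, put $\ba^t:=\bpi_i(\omega^t)$. By convexity, $\ba^t\in\cB^t$ almost surely, and the expected cost of $\ba$ is at most that of $\bb$.

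Let $\chi_n^t$ be the normalized $n$-th coordinate of $\bar\bs_{i+1}$, so that $\|\bh_n\|^2\le P$. Since $\E\ba^t=\bar\bs_{i+1}-\bar\bs_i$, we have $\E a_n^t=\beta_n^t$ unless $i=0$. The discrepancy is at most $S_n$ at $t=0$, and at most $S_n/k$ at the later multiples of $P$. By independence,
\[
\sum_t|\E_{t-1}\xi_n^t|\le2S_n+\theta_nB_nT,\qquad\Var_{t-1}\xi_n^t\le B_n^2 .
\]
Substitute these bounds into \eqref{eq:stoch}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rates}(b)]
Cut time into frames of $H$ slots. Let $\bz_n^t$ be the unit vector indexed by the word observed so far in the current frame. There are at most $D^2:=2M^H$ such words.

For each first symbol, choose an initial SoC and a causal $H$-slot schedule of least conditional expected cost. Let $\ba$ apply this choice in every frame. By the Markov property, no causal policy has smaller expected cost in any frame. The planned end-of-slot SoC is a function of the word, so it is given by predictors of norm at most $D$. We have $a_n^t=\beta_n^t$ except in the first slot of a frame, where they differ by at most $S_n$. Apply Corollary~\ref{co:tuned}(a).
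\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rates}(c)]
Rescale energy and cost so that $B=G=1$, and translate so that $\cS=[-S/2,S/2]^N$. The hypothesis becomes $S\ge C_\epsilon(1+1/\underline c_p)$, and $K^\star\ge N/(2S)$. All constants in $O(\cdot)$ are absolute.

Use a constant reserve $\theta\le1/6$ with $1/\theta$ an integer and $4e^{-1/(32\theta)}\le\theta^8/2$. Its value is fixed at the end in terms of $\epsilon$. Set
\[
L:=\lceil\theta^3S^2\rceil,\qquad J:=\theta^{-4},\qquad H:=JL,\qquad\nu:=\frac2{\theta S\underline c_p}.
\]
For $C_\epsilon$ large enough, $L\le2\theta^3S^2$ and $\nu\le\theta^{11}/32$. In particular, $S^2/\theta\le H\le2S^2/\theta$.

Cut time into frames of $H$ slots, and cut each frame into blocks $I_0,\ldots,I_{J-1}$ of $L$ slots. Let $\bz_n^t$ be the unit vector indexed by the symbol counts of each block of the current frame, through slot $t$. At most $(L+1)^{JM}$ indices occur.

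Let $V$ be the least expected value of $\sum_{t<H}\bar f^t$ over causal $H$-slot schedules with a freely chosen initial SoC. Every causal policy pays at least $V$ per frame in expectation. Define the \emph{score} of a comparator on a frame as its expected cost plus that frame's $\xi$-terms in \eqref{eq:stoch}. We construct a comparator with score $V+O(NS)$ and repeat it in every frame. In Steps 1--4, sums over $t$ cover one frame.

\textbf{Step 1: The relaxed rule.} Let $\blam$ maximize
\[
\E\min_{\bb\in\cB^t}\{\bar f^t(\bb)+\blam^\top\bb\}
\]
over $[-\frac12,\frac12]^N$. Call the maximum $\phi'$ and the unique inner minimizer $\bpi^*(\omega^t)$. The gradient of the maximized function is $\E\bpi^*(\omega^t)$.

This gradient is zero. Indeed, its $n$-th coordinate vanishes if $|\lambda_n|<\frac12$. If $\lambda_n=\frac12$, that coordinate is nonnegative by optimality, while Lemma~\ref{le:shrink} and uniqueness force $\pi_n^*\le0$. The case $\lambda_n=-\frac12$ is symmetric.

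By strong convexity, every $\bb\in\cB^t$ has excess
\[
\varphi^t(\bb):=\bar f^t(\bb)-\bar f^t(\bpi^*(\omega^t))+\blam^\top(\bb-\bpi^*(\omega^t))\ge\frac{\underline c_p}2\|\bb-\bpi^*(\omega^t)\|^2 .
\]
Let $(\bb^t,\bs^t)$ attain $V$, and put $X:=\sum_t\E\varphi^t(\bb^t)$. Since $|\blam^\top(\bs^H-\bs^0)|\le NS/2$,
\begin{equation}\label{eq:V}
H\phi'+X\le V+NS/2 .
\end{equation}
If $X\ge NH/(\theta S)$, take $\ba^t=\bpi^*(\omega^t)$ and $\bh_n=\mathbf 0$. The score is at most $H\phi'+NH/(\theta S)+O(NS)\le V+O(NS)$, as required. We may therefore assume that $2X/\underline c_p\le\nu NH$.

\textbf{Step 2: Averaging and delaying.} Write $\bb^t=\bpi^t(\omega^t)$, where the rule $\bpi^t$ is determined by earlier data, and put $\bmu^t:=\E_{t-1}\bb^t$. Let $\cG$ be generated by the final counts of all blocks. Define, symbol by symbol,
\[
\bar\bpi_k:=\frac1L\sum_{t\in I_k}\E(\bpi^t\mid\cG),\qquad\bar\bmu_k:=\frac1L\sum_{t\in I_k}\E(\bmu^t\mid\cG),
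\]
with $\bar\bpi_{-1}:=\bpi^*$ and $\bar\bmu_{-1}:=\mathbf 0$. By independence, both depend only on the counts of $I_0,\ldots,I_k$. Moreover, $\bar\bmu_k$ is the mean of the rule $\bar\bpi_k$ on a fresh symbol. For $t\in I_k$, set
\[
\ba^t:=(1-3\theta)\bar\bpi_{k-1}(\omega^t)+3\theta\bpi^*(\omega^t)\in\cB^t .
\]
Jensen's inequality and $\varphi^t\ge0$ give $\sum_t\E\varphi^t(\bar\bpi_{k-1}(\omega^t))\le X$. Hence
\begin{equation}\label{eq:close}
\sum_t\E\varphi^t(\ba^t)\le X,\qquad\sum_t\E\|\bar\bpi_{k-1}(\omega^t)-\bpi^*(\omega^t)\|^2\le\nu NH .
\end{equation}
Also $\sum_t\E\ba^t=(1-3\theta)\E(\bs^{H-L}-\bs^0)$. By \eqref{eq:V}, the expected cost of $\ba$ is at most $V+NS$.

\textbf{Step 3: The predictor.} Let $\mathbf Q^0:=(1-3\theta)\bs^0$ and
\[
\mathbf Q^{t+1}:=\mathbf Q^t+(1-3\theta)\big(\bpi^*(\omega^t)+\bar\bmu_{k-1}\big),\qquad t\in I_k .
\]
With $c:=(1-\theta)S/2$, set $\chi_n^t:=[Q_n^{t+1}/c]$. This is a function of the counts through slot $t$, so $\|\bh_n\|^2\le(L+1)^{JM}$.

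We show that clipping is rare. Put $\mathbf Z^t:=\sum_{\tau<t}\bpi^*(\omega^\tau)$ and write
\[
\bs^t=\bs^0+\mathbf Z^t+\sum_{\tau<t}\bmu^\tau+\mathbf W^t .
\]
Then $\mathbf W$ is a martingale with $\E\|\mathbf W^t\|^2\le2X/\underline c_p\le\nu NH$. For $kL\le t\le(k+1)L$, the vector $\mathbf Q^t/(1-3\theta)$ is a convex combination of
\begin{equation}\label{eq:combo}
\E(\bs^{jL}\mid\cG)+(\mathbf Z^t-\mathbf Z^{jL})-\E(\mathbf W^{jL}\mid\cG),\qquad j\in\{\max(k-1,0),k\}.
\end{equation}
The first term lies in $\cS$, and $c/(1-3\theta)\ge S/2+\theta S$. Thus $|Q_n^t|>c$ requires, for one of the two $j$, that the $n$-th coordinate of the second or third term exceed $\theta S/2$ in magnitude. Hoeffding's inequality for the second term and Chebyshev's for the third give
\begin{equation}\label{eq:rare}
\frac1N\sum_n\Pr(|Q_n^t|>c)\le4e^{-1/(32\theta)}+\frac{16\nu}{\theta^3}\le\theta^8 .
\end{equation}

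\textbf{Step 4: The residual.} Let $U_n^t:=Q_n^t-c[Q_n^t/c]$ be the overshoot. Then
\[
\xi_n^t=\zeta_n^t+U_n^{t+1}-U_n^t,
\]
apart from a predictable term of size at most $S$ in the first slot of the frame. Here
\[
\boldsymbol\zeta^t:=(1-3\theta)\big(\bar\bpi_{k-1}(\omega^t)-\bpi^*(\omega^t)-\bar\bmu_{k-1}\big)+3\theta\bpi^*(\omega^t)
\]
has zero conditional mean. By \eqref{eq:close}, $\sum_t\E\|\boldsymbol\zeta^t\|^2\le(2\nu+18\theta^2)NH$. The increments of $U_n$ are at most $2$ in magnitude, and they vanish unless one of their endpoints is clipped. By \eqref{eq:rare}, their second moments sum to at most $8\theta^8NH$. The variance terms of \eqref{eq:stoch} therefore total $O(\theta NH/S)=O(NS)$.

For the conditional means, write $U_n^t=(Q_n^t-c)^+-(-Q_n^t-c)^+$. By convexity, the conditional mean increment of each piece $(\pm Q_n^t-c)^+$ is at least $-|\bar\mu_{k-1,n}|\,\mathbf 1\{\pm Q_n^t>c\}$. Using $|v|=v+2\max(-v,0)$ and telescoping,
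\begin{equation}\label{eq:drift}
\sum_t\E\big|\E_{t-1}(U_n^{t+1}-U_n^t)\big|\le\E|Q_n^H|+2\sum_t\E\big(|\bar\mu_{k-1,n}|\,\mathbf 1\{|Q_n^t|>c\}\big).
\end{equation}
By \eqref{eq:combo}, $\sum_n\E|Q_n^H|\le N(S/2+\sqrt L+\sqrt{\nu H})=O(NS)$. Next,
\[
L\bar\bmu_k=\E\Big(\bs^{(k+1)L}-\bs^{kL}-\sum_{t\in I_k}(\bb^t-\bmu^t)\,\Big|\,\cG\Big),
\]
so each coordinate of $\bar\bmu_k$ has $L^2$-norm at most $(S+\sqrt L)/L\le2S/L$. By Cauchy--Schwarz and \eqref{eq:rare}, the last term of \eqref{eq:drift}, summed over $n$, is at most $4NSH\theta^4/L=4NS$. The score is thus $V+O(NS)$.

\textbf{Step 5: Summing over frames.} Apply \eqref{eq:stoch} to the complete frames. By \eqref{eq:price}, each remaining slot adds at most $N$ to the regret. For every causal policy $\{\bb^t\}$,
\[
\frac{\E\Reg_T(\bb)}T\le O\Big(\frac{\theta N}S\Big)+\frac NT\,O\Big(\frac{S(L+1)^{JM}}\theta+H\Big).
\]
Choose $\theta$ so that the first term is at most $\epsilon N/(4S)$. The second term obeys the same bound for $T\ge S^{C_\epsilon M}$, once $C_\epsilon$ is large enough. The total is at most $\epsilon K^\star$.
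\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:nosign}]
Let $\Delta:=\sum_nS_n$, and assume without loss of generality that $\rho\le\Delta$. Let $\Gamma>0$ bound the oscillation of $f^t$ on $\cB^t$, uniformly in the data. Put $\gamma:=\rho/(2\Delta)$ and $\Lambda:=2\Gamma/(\gamma\rho)$. On the box \eqref{eq:rate}, define
\[
\check f^t(\bb):=\min_{\ba\in\cB^t}\{f^t(\ba)+\Lambda\|\bb-\ba\|_1\}.
\]
This function is convex, and $\check f^t\le f^t$ on $\cB^t$. It satisfies Lemma~\ref{le:shrink} on the box, with $m_n=0$ and $G_n=2\Lambda$.

The proofs of \eqref{eq:dom} and of Theorem~\ref{th:exact}(a) use only that lemma, convexity, continuity, and boundedness. They therefore apply to the solver run on this virtual problem. Let $\check\bb^t$ and $\check\bs^t$ be its charges and SoCs. Let $\ba^t$ be the inner minimizer, which the same quadratic program provides, and put $e_t:=\|\check\bb^t-\ba^t\|_1$. Define $\mu_{-1}:=0$ and
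\[
\mu_t:=\min\big\{1,\max\{(1-\gamma)\mu_{t-1},\,2e_t/\rho\}\big\}.
\]

We maintain $\bs^t\in(1-\mu)\check\bs^t+\mu\cS$ for $\mu=(1-\gamma)\mu_{t-1}$, which holds at $t=0$. These sets grow with $\mu$. Hence $\bs^t=(1-\mu_t)\check\bs^t+\mu_t\mathbf v$ for some $\mathbf v\in\cS$. Apply the physical charge
\[
\bb^t:=(1-\mu_t)\check\bb^t+\mu_t\gamma(\check\bs^{t+1}-\mathbf v).
\]
Then $\bs^{t+1}=(1-\mu)\check\bs^{t+1}+\mu\mathbf v$ with $\mu=(1-\gamma)\mu_t$. This restores the invariant and shows that $\bs^{t+1}\in\cS$.

Moreover,
\[
\|\bb^t-(1-\mu_t)\ba^t\|_1\le(1-\mu_t)e_t+\mu_t\gamma\Delta\le\mu_t\rho .
\]
Thus $\bb^t\in(1-\mu_t)\ba^t+\mu_t\cB^t\subseteq\cB^t$ and $f^t(\bb^t)\le f^t(\ba^t)+\mu_t\Gamma$. The recursion for $\mu_t$ gives $\gamma\sum_t\mu_t\le\frac2\rho\sum_te_t$, so
\[
\sum_tf^t(\bb^t)\le\sum_t\check f^t(\check\bb^t).
\]
Every causal policy of the physical problem is a causal policy of the virtual one, with no larger cost there. Hence \eqref{eq:dom} and part (a) hold for the physical charges. The remaining conclusions follow as in Step 3 of the proof of Theorem~\ref{th:exact}.
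\end{IEEEproof}

\end{document}
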